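# The subset search of ParceLiNGAM cannot be made subexponential under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

ParceLiNGAM learns causal orders under latent confounding by testing residual independence in subsets of the $d$ observed variables. Its authors asked for a faster method. We give worst-case lower bounds for all algorithms, which may draw as many samples as their running time permits. We consider faithful, well-conditioned models in which ParceLiNGAM, with a thresholded independence test, orients a given strong edge from polynomially many samples. Under the randomized exponential time hypothesis, orienting that edge takes time $2^{\Omega(d)}$. It takes time $d^{\Omega(k)}$ when the effect has a large fixed number $k$ of other parents. Both bounds hold for models with at most $d$ confounders. They also hold for ancestral models with $O(d^3)$ confounders in which every source is bounded away from Gaussianity. If errors may be dependent in nonlinear ways, the base 2 of the exhaustive search is optimal under the randomized strong exponential time hypothesis.

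## 1 Introduction

In the linear non-Gaussian acyclic model, LiNGAM (Shimizu et al., 2006), causal directions can be learned from observational data. ParceLiNGAM (Tashiro et al., 2014) makes this robust to latent confounders by searching for subsets of variables, called parcels, that contain an unconfounded root or sink. Given the population distribution, it finds all ancestral relations of a generic ancestral graph (Wang & Drton, 2023). But it may examine $2^d$ subsets. Tashiro et al. named efficiency as a main open problem and suggested dividing the variables into subsets of moderate size.

Later methods give reason to hope for a speed-up. RCD (Maeda & Shimizu, 2020) and BANG (Wang & Drton, 2023) reuse relations already found, and BANG needs polynomially many tests when the directed and bidirected in-degrees are bounded. Moreover, under faithfulness the joint law of just two variables determines which causes the other (Salehkaleybar et al., 2020). Rank conditions on high-order cumulants can extract this direction (Schkoda et al., 2024; Chen et al., 2025). Thus a hard *search for parcels* would not by itself imply that *causal ordering* is hard.

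In this paper we show that causal ordering is hard, even on models where the search succeeds with polynomially many samples. Under standard complexity hypotheses, only the constant in the exponent of its running time can be improved. For dependent errors, even that constant is optimal. The key idea is to build, from a system of equations, a distribution that can be sampled without solving the system. This distribution is exponentially close to a LiNGAM in which one edge direction reveals one bit of the solution.

The closest earlier result is by Gu et al. (2025), who proved that finding a subset of regressors with invariant coefficients across environments is NP-hard. Like them, we let a regression vector encode a subset. Chickering et al. (2004) proved NP-hardness of large-sample Bayesian network learning, and Franquesa Monés et al. (2026) gave exponential lower bounds on the number of conditional independence tests. These results concern other models or restricted access to the data. We know of no earlier running-time lower bound for orienting an edge of a confounded LiNGAM with unrestricted access to samples.

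Section 2 reviews the model and the complexity hypotheses. Section 3 proves the lower bounds for LiNGAM with latent confounders, and Section 4 treats dependent errors. Section 5 concludes. Proofs of the lemmas and of Theorem 2 are in the appendix.

## 2 Background: ParceLiNGAM and exponential time

LiNGAM with latent confounders (Hoyer et al., 2008) is the model

$$x=Bx+\Lambda f+e, \tag{1}$$

where $x\in\mathbb R^d$ is observed and $B$ is the weight matrix of an acyclic graph. The *sources* are the confounders $f_1,\dots,f_q$ and the external influences $e_1,\dots,e_d$. They are independent, centered, continuous and non-Gaussian. Each column of $\Lambda$ has at least two non-zero entries. Tashiro et al. also assume that $\Lambda$ has full column rank. The model is *ancestral* if no confounder is a parent of both a variable and one of its observed ancestors.

Let $\Sigma$ be the covariance matrix of $x$. A *test* is a pair $(j,T)$ with $T\neq\emptyset$ and $j\notin T$. Its *regression vector* $w$ is supported on $T\cup\{j\}$ and satisfies $w_j=1$ and $(\Sigma w)_T=0$. The test asks whether the residual $r=w\cdot x$ is independent of $x_T$. We measure dependence by

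$$D(j,T)=\max_{i\in T}\,|\mathrm{cov}(r^2,x_i^2)|.$$

On a subset $U$, ParceLiNGAM first seeks a root $j$ for which all tests $(i,\{j\})$ are accepted. Then, if $|U|\ge3$, it seeks a sink $j$ for which $(j,U\setminus\{j\})$ is accepted. It removes any variable found and repeats. This procedure is applied to the whole set and then to every subset of the variables left unordered. The original method decides tests by combining $p$-values of the independence measure HSIC. In Section 3, a test is accepted when the empirical HSIC between the residual and each regressor is below a fixed threshold.

An algorithm receives independent samples rounded to $d$ binary places; any fixed polynomial precision would do. Drawing a sample costs at least one step. Algorithms may be randomized, with error probability at most $1/3$. We use the following hypotheses in their forms for randomized algorithms.

* **ETH.** For some $\varepsilon_0>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\varepsilon_0m})$. This is equivalent to the usual form in terms of variables (Impagliazzo et al., 2001).
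* **SETH.** For each $\varepsilon>0$ there is $h$ such that $h$-SAT with $n$ variables cannot be solved in time $O((2-\varepsilon)^n)$ (Impagliazzo & Paturi, 2001).

We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, and TV for total variation distance. Throughout, $a$ is a fixed, sufficiently large constant and $d$ is sufficiently large.

## 3 Lower bounds for LiNGAM with latent confounders

### 3.1 Models on which the search succeeds

We mark two variables $u=d-1$ and $v=d$, and put $A=\{1,\dots,d-2\}$. For $1\le k\le d-4$, we call a model *regular with parameter $k$* if the following hold.

* **(R1)** The eigenvalues of $\Sigma$ lie in $[1/2,6]$, and $E(\theta\cdot x)^8\le a$ for all unit vectors $\theta$.
* **(R2)** One marked variable, the *effect*, has the other as a parent, with connection strength in $[1/2,1]$. The effect has exactly $k$ further observed parents.
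* **(R3)** The residual of the effect on its observed parents is independent of them. Every other test has $D(j,T)\ge d^{-a}$.
* **(R4)** When sources are scaled to unit variance, the total effect of each source on each of its observed descendants has absolute value at least $d^{-a}$.

Thus no test is borderline, and faithfulness holds with a margin for all total effects. We consider two classes of regular models.

* In $\mathcal M_{\rm rank}$, the confounders are Laplace distributed and $\Lambda$ has full column rank, so $q\le d$. All assumptions of Tashiro et al. hold.
* In $\mathcal M_{\rm anc}$, the model is ancestral and $q\le ad^3$. Every source is at TV distance at least $1/a$ from every Gaussian law. The sine of the angle between any two columns of $[\Lambda\ \ I]$ is at least $d^{-a}$.

An algorithm *orients* a class if, given $d$, $k$ and samples from any member, it tells which marked variable is the effect.

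**Lemma 1.** *With a suitable HSIC threshold and $d^{O(1)}$ samples, ParceLiNGAM orients all regular models in time $2^dd^{O(1)}$. Searching only subsets of size $k+2$ that contain $u$ and $v$ does so in time $\binom dk d^{O(1)}$.*

Our main result matches both bounds up to a constant in the exponent.

**Theorem 1.** *Let $\mathcal M$ be $\mathcal M_{\rm rank}$ or $\mathcal M_{\rm anc}$.*

*i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm orients $\mathcal M$ in polynomial time.*

*ii) Under ETH there is $c>0$ such that no algorithm orients $\mathcal M$ in time $O(2^{cd})$. Moreover, for every sufficiently large fixed $k$, no algorithm orients the members with parameter $k$ in time $O(d^{ck})$.*

In particular, under ETH no divide-and-conquer scheme orients these classes if it uses $2^{o(d)}$ subsets of size $o(d)$ and spends time $2^{o(d)}$ on choosing, testing and merging them.

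### 3.2 Encoding equations in a distribution

A *selection system* is a list of polynomially many equations

$$M_\ell(S):=\sum_{i\in S}M_{\ell i}=t_\ell$$

in an unknown set $S\subseteq A$. The $M_{\ell i}$ and $t_\ell$ are integers of absolute value at most $d^3$, and the first equation is $|S|=k$. We delete redundant equations, keeping the first, until the rows $(M_\ell,t_\ell)$ are linearly independent. This preserves the solutions and leaves $q_0-1\le d-1$ equations.

Fix an element $p\in A$, the *pivot*, and put

$$b=\frac1{2d+2k+1},\qquad \beta=\frac{1+b}2,\qquad\text{so that}\quad 1-\beta=(d+k)\,b.$$

Define $c^1,\dots,c^{q_0}\in\mathbb R^d$ by

$$c^\ell=\sum_{i\in A}M_{\ell i}\mathbf 1_i+\frac{t_\ell}{d+k}\mathbf 1_{\{u,v\}}\quad(\ell<q_0),\qquad c^{q_0}=\mathbf 1_p+\frac{\beta\mathbf 1_u+\mathbf 1_v}{(d+k)(1+\beta)}.$$

These vectors are linearly independent, since only the last has different entries at $u$ and $v$. Let $C$ be the matrix with columns

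$$C_1=\frac{c^1}{2d},\qquad C_\ell=\frac1{2d}\Big(c^1+\frac{c^\ell}{8d^4}\Big)\quad(\ell\ge2).$$

It has full column rank. The entries of $2dC$ lie in $[7/8,9/8]$ in the rows $A$, and in $[3/(8d),5/8]$ in the rows $u,v$. Hence

$$\frac1{6d^2}\le C_{i\ell}\le\frac1d,\qquad \|C\|\le1. \tag{2}$$

The *template* $P$ is the law of

$$x=Cf+g,\qquad g\sim N(0,\Gamma),\qquad \Gamma=I+\tfrac1d\mathbf 1\mathbf 1^{\top}+\mathbf 1_{\{u,v\}}\mathbf 1_{\{u,v\}}^{\top}, \tag{3}$$

where the $f_\ell$ are unit-variance Laplace variables, independent of each other and of $g$. Its covariance matrix has eigenvalues in $[1,5]$. No solution is needed to sample from $P$.

Given a solution $S$, put $(z,y)=(u,v)$ if $p\in S$, and $(z,y)=(v,u)$ otherwise. We call $(y,S\cup\{z\})$ the *test of $S$*.

**Lemma 2.** *Under $P$, the test of a solution $S$ has regression vector $w^*=\mathbf 1_y-\beta\mathbf 1_z-b\mathbf 1_S$, and $C^{\top}w^*=0$. Every test that is not the test of a solution has $D(j,T)=\Omega(d^{-16})$.*

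### 3.3 From the template to causal models

The template has a Gaussian part, which model (1) forbids. For $\mathcal M_{\rm rank}$ it suffices to perturb that part slightly. For $\mathcal M_{\rm anc}$ we must build it from strongly non-Gaussian sources with distinct columns.

Exponentially close overcomplete mixtures were constructed by Anderson et al. (2014). Xiao et al. (2026) showed that rotating a system of equally spaced directions can have an exponentially small effect. We use equally spaced directions too, and vary the source laws so that the sum is nearly Gaussian. Let $\mu_\theta$ have density proportional to $e^{-\zeta^2/2}\big(1+\frac12\cos(\zeta+\theta)\big)$.

**Lemma 3.** *The laws $\mu_\theta$ are at TV distance at least an absolute constant from every Gaussian law. Let $K\ge3$, $N=K^2$ and $\alpha_\ell=2\pi\ell/N$, and let $\zeta_\ell\sim\mu_{K\alpha_\ell}$ be independent. Then*

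$$Y=\sqrt{2/N}\,\sum_{\ell=0}^{N-1}(\zeta_\ell-E\zeta_\ell)\,(\cos\alpha_\ell,\ \sin\alpha_\ell)$$

*is within TV distance $O(e^{-K/6})$ of $N(0,I_2)$.*

**Lemma 4.** *If a selection system has exactly one solution $S$, then each of $\mathcal M_{\rm rank}$ and $\mathcal M_{\rm anc}$ contains a model with parameter $k$ and effect $y$ whose law is within TV distance $5^{-d}$ of $P$.*

This explains why identifiability from pairs does not help. Changing the pivot from $p\in S$ to $p'\notin S$ reverses the edge, but changes only rows $p$ and $p'$ of $C$. So the two models have laws of $(x_u,x_v)$ within TV distance $2\cdot5^{-d}$ of each other.

### 3.4 The reduction

Suppose that $\mathcal A$ orients $\mathcal M$ in time $\tau\le2^d$. We use it to solve selection systems. Recovering a solution from questions that each have exactly one valid answer follows Even et al. (1984).

---

**Algorithm R: Solving a selection system by orienting edges**

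---

**INPUT:** A selection system.

1. Give the elements of $A$ independent uniform weights in $\{1,\dots,2d\}$.
2. For each $W\in\{1,\dots,2d^2\}$:
   * (a) Add to the input system the equation stating that $S$ has total weight $W$.
   * (b) For each pivot $p$, form the template $P$. Run $\mathcal A$ on fresh samples from $P$, stopping it after $\tau$ steps. Repeat $O(\log d)$ times. Put $p$ in $\hat S$ if most runs name $v$ as the effect.
   * (c) If $\hat S$ solves the system, return it.

**OUTPUT:** A solution, or "none found".

---

*Proof of Theorem 1.* Suppose the system has a solution. By the isolation lemma (see the appendix), with probability at least $1/2$ some $W$ leaves exactly one solution $S$.

A rounded sample from $P$ can be generated in polynomial time with TV error at most $5^{-d}$. Indeed, each coordinate has density at most 1, so it suffices to compute (3) to $O(d)$ binary places. By Lemma 4, the at most $2^d$ samples in one run are jointly within TV distance $2(2/5)^d$ of samples from a member of $\mathcal M$. In that member, $v$ is the effect exactly when $p\in S$.

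Each run is therefore correct with probability at least $0.6$, and $\hat S=S$ with probability at least $0.9$. Algorithm R never returns a false solution, so a constant number of repetitions decides solvability. The total time is $\tau d^{a'}$ for a constant $a'$ independent of $k$.

Now take a 3-CNF formula with $m\ge k$ clauses. We use the standard grouping argument. Split the clauses into $k$ non-empty groups of size at most $\lceil m/k\rceil$. For each group, create one element for every assignment to its variables that satisfies the group. Add dummy elements until $d=k\,8^{\lceil m/k\rceil}+4$. Impose three kinds of equations:

* $|S|=k$;
* $S$ has exactly one element from each group;
* for each Boolean variable and each two groups containing it, $S$ has equally many elements setting it to true in the two groups.

This selection system is solvable exactly when the formula is satisfiable.

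With $k=m$ we have $d=8m+4$. This proves i), and shows that $\tau=O(2^{cd})$ gives time $2^{8cm}m^{O(1)}$ for 3-SAT. With $k$ fixed we have $d=O(2^{3m/k})$, so $\tau=O(d^{ck})$ gives time $O(2^{3m(c+a'/k)})$. For $c=\min(\varepsilon_0,1)/9$ and $k\ge 9a'/\varepsilon_0$, both contradict ETH. ∎

## 4 The exact base for dependent errors

Wang and Drton (2023) studied ParceLiNGAM in the model $x=Bx+\epsilon$, where confounding need not be linear. Bidirected edges mark possible dependence: the errors of two sets of variables are independent if no bidirected edge joins the sets. The model is ancestral if no bidirected edge joins a variable to one of its ancestors.

Let $\phi$ be the characteristic function of $x$. For a test $(j,T)$ with regression vector $w$, and for $t$ supported on $T\cup\{j\}$, put

$$\Delta_{j,T}(t)=\phi(t)-\phi(t_jw)\,\phi(t-t_jw).$$

This vanishes when the residual is independent of $x_T$.

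Let $\mathcal M_{\rm dep}^h$ consist of the ancestral models with centered non-Gaussian errors that satisfy (R1), (R2) and the following version of (R3). The residual of the effect on its parents is independent of them. Every other test has either $D(j,T)\ge d^{-a}$, or $|\Delta_{j,T}(t)|\ge d^{-h}/8$ for some $t\in\{0,d\}^d$ with at most $h+2$ non-zero entries, all in $T\cup\{j\}$.

**Theorem 2.** *For every fixed $h$, ParceLiNGAM with tests based on $D$ and $\Delta$ orients $\mathcal M^h_{\rm dep}$ from polynomially many samples in time $2^dd^{O(1)}$. Under SETH, for every $\varepsilon\in(0,1)$ there is $h$ such that no algorithm orients $\mathcal M^h_{\rm dep}$ in time $O((2-\varepsilon)^d)$.*

## 5 Conclusions

Under ETH, no subexponential algorithm orients every edge that ParceLiNGAM orients from polynomially many samples. With dependent errors and SETH, the base 2 of its search cannot be lowered either.

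These are worst-case results, and the polynomial margins have large exponents that we have not optimized. Our hard members of $\mathcal M_{\rm rank}$ have nearly Gaussian external influences. Those of $\mathcal M_{\rm anc}$ have no nearly Gaussian source, but use more than $d$ confounders. We do not obtain a lower bound with both few confounders and uniformly non-Gaussian sources. The optimal base for model (1) also remains open.

## Appendix

We use two published results.

**Isolation lemma** (Mulmuley et al., 1987). *Give $n$ elements independent uniform weights in $\{1,\dots,L\}$. Any fixed non-empty family of subsets has a unique member of minimum weight with probability at least $1-n/L$.*

**Hitting set theorem** (Cygan et al., 2016). *Under SETH, for every $\varepsilon>0$ there is $h$ such that the following problem cannot be solved in time $O((2-\varepsilon)^n)$. Given subsets of $\{1,\dots,n\}$ of size at most $h$ and an integer $s$, decide whether some set of size at most $s$ meets all of them.*

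### Proof of Lemma 1

By (R1), every regression vector has $\|w\|^2\le12$. For $i\in T$, let

$$G(s,t)=Ee^{\mathrm i(sr+tx_i)}-Ee^{\mathrm isr}\,Ee^{\mathrm itx_i}.$$

HSIC with unit-bandwidth Gaussian kernels is $\|G\|^2$, where the norm is that of $L^2(N(0,I_2))$. The empirical HSIC is given by the same formula with empirical expectations.

i) *Population values.* For the effect and its parents, $G=0$. For any other test, some $i$ has

$$|\partial_s^2\partial_t^2G(0,0)|=|\mathrm{cov}(r^2,x_i^2)|\ge\gamma:=d^{-a}.$$

By (R1), all derivatives of $G$ of order at most five are bounded by a constant. Take the second central difference in both variables, with step a small constant times $\gamma$. It shows that $|G|=\Omega(\gamma^5)$ at some point of the unit disc. Since $G$ is Lipschitz, the same bound holds on a disc of radius $\Omega(\gamma^5)$. Hence $\|G\|=\Omega(\gamma^{10})$.

ii) *Estimation.* For fixed $w$, each empirical characteristic function is an average of $n$ independent elements of norm 1. McDiarmid's inequality and a union bound over at most $d^22^d$ triples $(j,T,i)$ bound all errors in $\|G\|$ by $O(\sqrt{d/n})$, with probability $0.99$.

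With probability $0.99$, the sample covariance has error $O(d/\sqrt n)$ and the sample mean of $\|x\|$ is $O(\sqrt d)$. Then every estimated regression vector has error $O(d/\sqrt n)$. Using it in place of $w$ changes the empirical $\|G\|$ by $O(d^{3/2}/\sqrt n)$. Rounding has an exponentially small effect. Thus, for a suitable threshold and $n=d^{O(1)}$, the only accepted test is that of the effect on its parents.

iii) *The search.* That test has $k+1\ge2$ regressors, so no root is found in any subset. No sink is found in the whole set, because $d>k+2$. Hence all subsets are searched. Exactly one yields a sink, and the effect is placed after its parents. This subset has size $k+2$ and contains $u$ and $v$. ∎

### Proof of Lemma 2

We first compute the regression vector $\bar w$ of each test with respect to $\Gamma$. With $\sigma=\sum_i\bar w_i$, we have

$$(\Gamma\bar w)_i=\bar w_i+\sigma/d+[i\in\{u,v\}]\,(\bar w_u+\bar w_v), \tag{4}$$

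where brackets denote an indicator. The formulas below are verified by substitution in (4). Write $S=T\cap A$ and $s=|S|$.

i) Suppose $j\in A$, and let $h=|T\cap\{u,v\}|$. Then $\bar w_i=-\sigma/d$ on $S$, and $\bar w_i=-\sigma/(d(1+h))$ on $T\cap\{u,v\}$, where

$$\sigma=\frac d{d+s+h/(1+h)}\ge\frac12.$$

Therefore $\bar w\cdot c^1=\sigma-\frac d{d+k}(\bar w_u+\bar w_v)\ge\frac12$.

ii) Suppose $j\in\{u,v\}$ and $T=S$. Then $\bar w=\mathbf 1_j-\mathbf 1_S/(d+s)$ and $\sigma=d/(d+s)$. If $s\ne k$, then

$$|\bar w\cdot c^1|=\frac{d\,|k-s|}{(d+k)(d+s)}\ge\frac1{4d}.$$

If $s=k$, then $\bar w\cdot c^{q_0}=(\kappa-[p\in S])/(d+k)$, where $\kappa$ is $1/(1+\beta)$ or $\beta/(1+\beta)$. Both values lie in $[1/3,2/3]$, so $|\bar w\cdot c^{q_0}|\ge1/(6d)$.

iii) Suppose $\{j,j'\}=\{u,v\}$ and $T=S\cup\{j'\}$. Put $b_s=1/(2d+2s+1)\ge1/(4d)$. Then

$$\bar w=\mathbf 1_j-\tfrac{1+b_s}2\mathbf 1_{j'}-b_s\mathbf 1_S,\qquad\sigma=d\,b_s.$$

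If $s\ne k$, then $|\bar w\cdot c^1|=b_sd\,|k-s|/(d+k)\ge1/(8d)$. If $s=k$, then

$$\bar w\cdot c^\ell=b\,(t_\ell-M_\ell(S))\quad(\ell<q_0),\qquad \bar w\cdot c^{q_0}=b\,([j=v]-[p\in S]).$$

These are integer multiples of $b$. They all vanish exactly when $S$ is a solution and $(j,T)$ is its test.

For the test of a solution we thus have $\bar w=w^*$ and $C^{\top}w^*=0$. Since $\Sigma=\Gamma+CC^{\top}$, the vector $w^*$ is also the regression vector under $P$.

For any other test, some $\ell$ has $|\bar w\cdot c^\ell|\ge1/(8d)$. As $c^1=2dC_1$ and $c^\ell=16d^5(C_\ell-C_1)$ for $\ell\ge2$, we get $\|C^{\top}\bar w\|\ge1/(256d^6)$. Let $w$ be the regression vector under $P$. The difference $\eta=w-\bar w$ is supported on $T$, where $\Gamma\bar w$ and $\Sigma w$ vanish. Hence

$$\|\eta\|^2\le\eta^{\top}\Gamma\eta=-\eta^{\top}CC^{\top}w\le\|\eta\|\,\|C^{\top}w\|.$$

It follows that $\|C^{\top}\bar w\|\le2\|C^{\top}w\|$.

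Finally, let $i\in T$. Since $r$ and $x_i$ are uncorrelated, $\mathrm{cov}(r^2,x_i^2)$ is their joint cumulant of order $(2,2)$. Each $f_\ell$ has fourth cumulant 3, so (2) gives

$$\mathrm{cov}(r^2,x_i^2)=3\sum_\ell(w\cdot C_\ell)^2C_{i\ell}^2\ge\frac{\|C^{\top}w\|^2}{12d^4}=\Omega(d^{-16}).$$

∎

### Proof of Lemma 3

No $\mu_\theta$ is Gaussian, the Gaussian laws form a closed set in TV, and $\theta\mapsto\mu_\theta$ is continuous and periodic. The first claim follows by compactness. Likewise, the variances lie between positive constants and the eighth moments are bounded.

With $\eta=e^{-1/2}/2$, the characteristic function of $\mu_\theta$ is

$$\phi_\theta(s)=e^{-s^2/2}\,\frac{1+\eta\cos(\theta+\mathrm is)}{1+\eta\cos\theta}. \tag{5}$$

Put $n_\ell=\sqrt{2/N}(\cos\alpha_\ell,\sin\alpha_\ell)$, so that $\sum_\ell(n_\ell\cdot t)^2=\|t\|^2$. The law of $\zeta_\ell$ depends only on $\ell$ modulo $K$, and the $n_\ell$ in each residue class sum to zero. So the means cancel, and $Y$ has characteristic function $\phi_Y(t)=\prod_\ell\phi_{K\alpha_\ell}(n_\ell\cdot t)$.

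i) *Low frequencies.* Let $t=R\sqrt{N/2}\,(\cos\alpha_*,\sin\alpha_*)$ with $0\le R\le1/2$, and define

$$F_R(\alpha,\theta)=\log\big(1+\eta\cos(\theta+\mathrm iR\cos(\alpha-\alpha_*))\big).$$

For $|\mathrm{Im}\,\alpha|,|\mathrm{Im}\,\theta|\le1/2$, the term added to 1 has modulus at most $\eta\cosh1.1<0.6$. So $F_R$ is analytic there and $|F_R|\le1$. Its Fourier coefficients therefore satisfy $|\hat F_R(m,n)|\le e^{-(|m|+|n|)/2}$.

Averaging over the points $(\alpha_\ell,K\alpha_\ell)$ retains only the coefficients with $K^2\mid m+Kn$. For these, $K\mid m$, and if $m=0$ then $K\mid n$. Apart from $(0,0)$, they all have $|m|+|n|\ge K$. Thus

$$\frac1N\sum_\ell F_R(\alpha_\ell,K\alpha_\ell)=\hat F_R(0,0)+O(Ke^{-K/2}).$$

Shifting the contour in $\theta$ shows that $\hat F_R(0,0)=\hat F_0(0,0)$. We subtract the identity for $R=0$ and use (5) to obtain

$$\phi_Y(t)=e^{-\|t\|^2/2}\big(1+O(K^3e^{-K/2})\big)\qquad\text{for }\|t\|^2\le N/8.$$

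ii) *High frequencies.* There is $c_1>0$ with $|\phi_\theta(s)|\le e^{-c_1s^2}$ for all $\theta$ and $s$. For small $|s|$ this follows from the moment bounds, and for large $|s|$ from (5). In between it follows by compactness, since $|\phi_\theta(s)|<1$ for $s\neq0$. Hence $|\phi_Y(t)|\le e^{-c_1\|t\|^2}$.

By i), ii) and Fourier inversion, the densities of $Y$ and $N(0,I_2)$ differ by $O(e^{-K/3})$ everywhere. Both laws have bounded second moments. Splitting the plane at radius $\varrho$ bounds their TV distance by $O(\varrho^2e^{-K/3}+\varrho^{-2})$. Take $\varrho=e^{K/12}$. ∎

### Proof of Lemma 4

Write $T^*=S\cup\{z\}$ and $V=A\setminus S$, so that $|V|\ge2$. Parts i) and ii) hold for any solution $S$. Uniqueness is used only in iii).

**i) The model with full column rank.** Order the variables as $S,z,y,V$. Let row $j$ of $I-B$ be the regression vector $\bar w^j$, with respect to $\Gamma$, of $j$ on its predecessors. The first variable $j_1$ has $\bar w^{j_1}=\mathbf 1_{j_1}$. Row $y$ is $w^*$.

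The vector $(I-B)g$ has independent Gaussian coordinates, with variances $\omega_j\in[1,3]$. Put $\Lambda=(I-B)C$. This matrix has full column rank, and its row $y$ is zero by Lemma 2.

In (1), take the Laplace confounders $f$ and let the $e_j/\sqrt{\omega_j}$ have density proportional to $e^{-\zeta^2/2}(1+6^{-d}\cos\zeta)$. These laws are symmetric and non-Gaussian. Gaussian $e_j$ would give exactly $P$. Hence the resulting law $Q_1$ satisfies

$$dQ_1/dP=1+O(d\,6^{-d})\quad\text{uniformly}, \tag{6}$$

and $\mathrm{TV}(Q_1,P)\le5^{-d}$. Also $w^*\cdot x=e_y$ is independent of $x_{T^*}$.

Each confounder has at least two children. Indeed, $\Lambda_{j_1\ell}=C_{j_1\ell}\ne0$. If this were the only non-zero entry of its column, $C_\ell$ would be proportional to column $j_1$ of $(I-B)^{-1}$, and hence to $\Gamma\mathbf 1_{j_1}$. But that vector has two entries on $A$ with ratio $d+1$, whereas such ratios for $C_\ell$ are at most $9/7$.

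We check (R4). The total effects of $f$ are the entries of $C$. The total effect of $e_j$ is 1 on $x_j$, and is $(\Gamma\bar w^j)_i/\omega_j$ on a later variable $x_i$. In (4) we then have $\bar w^j_i=0$. If $i\in\{u,v\}$, we also have $\bar w^j_u+\bar w^j_v\in\{0,1\}$. Moreover $\sigma\ge1/4$ in all three cases of the proof of Lemma 2. So this effect is at least $1/(12d)$.

**ii) The ancestral model.** Now let $I-B$ have row $w^*$ at $y$ and agree with $I$ elsewhere. Under $P$,

$$(I-B)x=\Lambda_0f+\tilde g,$$

where $\Lambda_0$ is $C$ with row $y$ set to zero and $\tilde g=(I-B)g$. By (4), $\mathrm{var}(\tilde g_y)=1+\beta$, and $\mathrm{cov}(\tilde g_y,\tilde g_i)$ is $0$ on $T^*$ and $b$ on $V$. Therefore

$$\mathrm{cov}(\tilde g)=\sum_{\lambda\in\mathcal L}\lambda\lambda^{\top},$$

where $\mathcal L$ consists of the following at most $2d$ vectors:

* $(\mathbf 1-\mathbf 1_y)/\sqrt d$;
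* $\sqrt b\,(\mathbf 1_i+\mathbf 1_y)$ for $i\in V$;
* $\sqrt{\nu_j}\,\mathbf 1_j$ for all $j$, where $\nu_j=1$ on $S$, $\nu_z=2$, $\nu_j=1-b$ on $V$, and $\nu_y=1+\beta-|V|b\ge1$.

Choose distinct $o,o'\in V$. Let $o(\lambda)=o'$ if $\lambda$ is parallel to $\mathbf 1_o$, and $o(\lambda)=o$ otherwise. Let $\rho=d^{-a_1}$, for a constant $a_1$ chosen below. Decrease $\nu_o$ by $(|\mathcal L|-1)\rho^2$ and $\nu_{o'}$ by $\rho^2$. Then $\tilde g$ has the law of

$$\sum_{\lambda\in\mathcal L}\big(\lambda\,\xi_\lambda+\rho\,\mathbf 1_{o(\lambda)}\,\xi'_\lambda\big),$$

with independent standard Gaussian variables $\xi_\lambda,\xi'_\lambda$.

Replace each pair $(\xi_\lambda,\xi'_\lambda)$ by an independent copy of $Y$ from Lemma 3, with $K=12d+1$. The law of $x$ changes by $O(de^{-2d})\le5^{-d}$ in TV. The sources are now the $f_\ell$ and $O(d^3)$ centered variables $\zeta$. All are at TV distance $\Omega(1)$ from the Gaussian laws. The columns of the $\zeta$ are

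$$\sqrt{2/N}\,\cos\alpha_\ell\,\big(\lambda+\rho\tan\alpha_\ell\,\mathbf 1_{o(\lambda)}\big),\qquad\lambda\in\mathcal L,\quad 0\le\ell<N. \tag{7}$$

Since $N$ is odd, $|\cos\alpha_\ell|\ge1/N$, and $|\tan\alpha_\ell-\tan\alpha_{\ell'}|\ge1/N$ for $\ell\ne\ell'$.

*Separation.* The columns of $\Lambda_0$ are linearly independent. Each has $d-1$ positive entries and is smaller at $z$ than on $A$, so none is parallel to a vector in $\mathcal L$. The vectors in $\mathcal L$ have distinct supports. All these vectors are multiples of integer vectors with entries $d^{O(1)}$. Hence the sines of their pairwise angles are at least $d^{-a_0}$, for an absolute constant $a_0$.

Take $a_1=a_0+5$. The perturbation in (7) has norm at most $\rho N=O(d^{-a_0-3})$, whereas the non-zero entries of $\lambda$ are $\Omega(d^{-1/2})$. So columns with different $\lambda$ remain separated from each other and from the columns of $\Lambda_0$. Columns with the same $\lambda$ are separated by $d^{-O(1)}$ as well. This is because their tangents differ by at least $1/N$, and $\lambda$ is separated from $\mathbf 1_{o(\lambda)}$.

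*The graph.* The perturbation cancels no entry of $\lambda$. So a column in (7) has a single non-zero entry exactly when $\ell=0$ and $\lambda=\sqrt{\nu_j}\mathbf 1_j$. These $d$ sources, suitably scaled, are the external influences. All others are confounders.

No column is non-zero both at $y$ and somewhere on $T^*$, because $o,o'\in V$. The only edges between observed variables go from $T^*$ to $y$. Hence the model is ancestral, and $w^*\cdot x$ is independent of $x_{T^*}$.

*Total effects.* Those of $f$ are again the entries of $C$. Every non-zero entry of (7) has absolute value at least $d^{-O(1)}$. Outside $o(\lambda)$, which has no children, the entries of one column share a sign. The weights $b$ and $\beta$ are positive, so no cancellation occurs at $y$. This gives (R4).

**iii) Regularity.** Condition (R2) holds in both models by construction. In both models and under $P$, each $\theta\cdot x$ with $\|\theta\|=1$ has bounded variance. It is also a sum of independent centered variables with bounded standardized eighth moments. Rosenthal's inequality gives $E(\theta\cdot x)^8=O(1)$.

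By the Cauchy–Schwarz inequality, the moments of order at most four of each model are within $O(5^{-d/2})$ of those of $P$. This gives (R1). Since the covariance matrices are well conditioned, all regression vectors and all values $D(j,T)$ are within $d^{O(1)}5^{-d/2}$ of those of $P$.

In both models $w^*\cdot x$ is independent of $x_{T^*}$, so it is the regression residual of $y$ on its parents. As $S$ is the only solution, Lemma 2 gives $D(j,T)=\Omega(d^{-16})$ for every other test. This is (R3). ∎

### Proof of Theorem 2

**i) Upper bound.** By (R1) and Chebyshev's inequality, polynomially many samples estimate all moments of order at most four to any prescribed inverse-polynomial accuracy. The same then holds for all regression vectors and all $D(j,T)$.

Each test involves at most $d^{h+2}$ values $\Delta_{j,T}(t)$. At the true regression vectors, Hoeffding's inequality and a union bound estimate all of them simultaneously. They are Lipschitz in $w$ with a polynomial constant, so estimated regression vectors suffice. Thresholding $D$ and $\Delta$ therefore accepts only the test of the effect on its parents. Part iii) of the proof of Lemma 1 applies.

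**ii) A perturbed template.** Let $\mathcal H$ be a non-empty family of non-empty subsets of $A$, each of size at most $h$. Then $|\mathcal H|\le d^h$. Call a set *free* if it contains no member of $\mathcal H$. Suppose that a selection system has exactly one free solution $S$, and let $P$ be its template for a pivot $p$. Put $t^H=d\,\mathbf 1_{H\cup\{u,v\}}$, and define $P'$ by

$$\frac{dP'}{dP}(x)=\frac1Z\Big(1+\frac1{2|\mathcal H|}\sum_{H\in\mathcal H}\cos(t^H\cdot x)\Big),$$

where $Z$ is the normalizing constant. Rejection sampling from $P$ generates rounded samples from $P'$ in polynomial time, with TV error at most $5^{-d}$.

Since $\Gamma\succeq I$, under $P$ we can write $x=x^\circ+\xi$, with $\xi\sim N(0,I)$ independent of $x^\circ$. Integrating over $\xi$ first gives three facts.

* The characteristic function of $P$, which is positive, satisfies $\phi(t)\le e^{-\|t\|^2/2}$. In particular, $Z=1+O(e^{-d^2})$.
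* The moments of order at most four of $P'$ are within $d^{O(1)}e^{-d^2}$ of those of $P$.
* Let $U=S\cup\{u,v\}$. Each $H\in\mathcal H$ has an element $i\notin U$, and $\xi_i$ does not enter $x_U$. Hence $|E_P[\cos(t^H\cdot x)\mid x_U]|\le e^{-d^2/2}$.

By the last fact, the marginals of $P'$ and $P$ on $U$ have density ratio $1+O(e^{-d^2/2})$.

**iii) A nearby model.** Define $Q$ as follows. Draw $x_U$ from the marginal of the law $Q_1$ constructed for $S$ in the proof of Lemma 4. Then draw the other variables from their conditional law under $P'$. By (6), $dQ/dP'=1+O(d6^{-d})$. Hence $\mathrm{TV}(Q,P')\le5^{-d}$ and $dQ/dP\le2$. The moments of order at most four of $Q$ are exponentially close to those of $P$, and (R1) follows.

Set $\epsilon_y=w^*\cdot x$, and $\epsilon_i=x_i$ for $i\ne y$. Under $Q$, the error $\epsilon_y$ is non-Gaussian and independent of the errors on $T^*=S\cup\{z\}$. Every other error has a positive fourth cumulant by (2). All errors are centered, because $Q$ is symmetric.

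Draw directed edges from $T^*$ to $y$. Draw bidirected edges between all pairs except those joining $y$ to $T^*$. Then $Q$ is the law of an ancestral model that satisfies (R2).

By Lemma 2, every test that is not the test of a solution has $D(j,T)=\Omega(d^{-16})$ under $Q$. Now let $(j,T)$ be the test of a solution $S'\ne S$, and let $w$ be its regression vector under $P$. The set $S'$ is not free, so it contains some $H\in\mathcal H$. Then $t^H$ is supported on $T\cup\{j\}$, and $t^H_j=d$. The characteristic function of $P'$ is

$$\phi'(t)=\frac1Z\Big(\phi(t)+\frac1{4|\mathcal H|}\sum_{H'\in\mathcal H}\big(\phi(t+t^{H'})+\phi(t-t^{H'})\big)\Big).$$

All terms are positive, so $\phi'(t^H)\ge1/(4Z|\mathcal H|)$. The entries of $w$ at the marked variables are $1$ and $-\beta$. Thus each of the vectors $d\,w$ and $d\,w\pm t^{H'}$ has an entry of absolute value at least $d$. This gives $\phi'(d\,w)=O(e^{-d^2/2})$.

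Passing to $Q$ changes the characteristic function and the regression vector by exponentially small amounts. Hence $|\Delta_{j,T}(t^H)|\ge d^{-h}/8$ under $Q$. So $Q$ is the law of a member of $\mathcal M^h_{\rm dep}$, whose effect is $v$ exactly when $p\in S$.

**iv) The reduction.** Hitting sets of $\mathcal H$ are the complements of free sets. So it suffices to decide, for each $k$, whether a free set of size $k$ exists. The cases $k=0$ and $k>d-4$ take polynomial time.

For each other $k$, run Algorithm R on the single equation $|S|=k$. Use $P'$ in place of $P$, and return $\hat S$ only if it is also free. If a free set of size $k$ exists, apply the isolation lemma to the family of such sets. With probability at least $1/2$, some $W$ leaves exactly one free solution. By iii), the analysis in the proof of Theorem 1 then applies unchanged.

Thus orienting $\mathcal M^h_{\rm dep}$ in time $O((2-\varepsilon)^d)$ would solve the hitting set problem on $d-2$ elements in time $(2-\varepsilon)^dd^{O(1)}$. For the value of $h$ that the hitting set theorem assigns to $\varepsilon/2$, this contradicts SETH. ∎
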